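# What Can a Noisy Recurrent State Keep Forever?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that is perturbed at every step can simulate a finite automaton indefinitely, and it can follow a contracting system indefinitely. We determine what else it can follow. For systems whose first two derivatives stay bounded along all inputs, accurate tracking for unlimited time under bounded worst-case noise is possible exactly when repeated input words settle uniformly to cycles of a common period. In that case a corrector scheduled by one fixed finite automaton holds the error at $\nu\,\mathrm{polylog}(1/\nu)$ for noise level $\nu$. The least memory for accuracy $\varepsilon$ then equals the metric entropy of the reachable states, up to $O(\log\log(1/\varepsilon))$ bits. Thus the predictive packing bound is attained whenever permanent tracking is possible at all.

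For linear recurrences the criterion is spectral: $1$ must be isolated among the eigenvalues of all products of transition matrices. Over a finite input alphabet, memory is either bounded in the horizon $T$, or of order $\log T$ along infinitely many horizons. An eigenvalue gap $\eta$ on words of length $\mathrm{poly}(1/\eta)$ forces a gap $\mathrm{poly}(\eta)$ on all words. Permanent memory therefore has a finite certificate, although it is undecidable.

## 1 Introduction

A recurrent state evolves by $h_t=F_{\sigma_t}(h_{t-1})$, and any implementation commits a small error at each step. Errors in contracting directions fade. Errors in the directions that carry lasting memory persist, and may add up. The basic question is for which dynamics some implementation, however designed, prevents this accumulation.

Zhang and Xu [1] show that an exact corrector must fix the predictive state, and that a continuum of predictive states cannot be decoded exactly under noise. They give a packing lower bound for approximate decoding, and control long-run drift by external observations. Their guarantees for internal correction concern one step. Classical results show that noise reduces a bounded network to a finite automaton [2, 3], and positive results cover contracting systems [4, 5, 6] and several classes of probabilistic automata [7]. These works do not characterize the continuous dynamics that survive indefinitely.

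This paper gives that characterization. Its contributions are:

- a necessary and sufficient condition for permanent tracking of nonlinear systems with non-exploding derivatives, involving only periodic inputs;
- a corrector with nearly linear error for all time, which attains the packing bound up to a lower-order term;
- an eigenvalue criterion for all linear recurrences, and a dichotomy between bounded and logarithmic memory;
- a finite audit that certifies an infinite horizon, and a proof that no decision procedure exists; and
- permanent tracking for gated delta-rule layers over a finite vocabulary.

## 2 The Geometry of Permanent Memory

Let $H\subset\mathbb R^k$ be a compact space of predictive states. Each input $\sigma\in\Sigma$ acts by a map $F_\sigma:H\to H$. The set $\Sigma$ may be infinite. Maps are composed from left to right, so $st$ applies $s$ first and $F_{uv}=F_uF_v$. Logarithms are binary.

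**Assumption 1 (Non-exploding derivatives).** The family $\{F_w:w\in\Sigma^*\}$ is relatively compact in the norm $\|\cdot\|_\infty+\mathrm{Lip}(\cdot)$.

By Arzelà–Ascoli, this holds if the $F_w$ extend to a fixed neighborhood of $H$ with uniformly bounded first and second derivatives. It covers every affine system on a compact invariant set, and every Bayes filter on a compact invariant subset of the open simplex. No contraction is assumed.

**Definition 2 (Tracker).** Fix a nonempty set $H_0\subseteq H$ of initial states. A tracker of dimension $D$ evolves by
$$x_0=E(h_0)+\xi_0,\qquad x_t=G_{\sigma_t}(x_{t-1})+\xi_t,\qquad \|\xi_t\|_\infty\le\tfrac12,$$
where $E$ and $G_\sigma$ are arbitrary maps into $[-1,1]^D$. Let $D(\varepsilon,T)$ be the least dimension for which a fixed decoder recovers $h_t$ from $x_t$ within $\varepsilon$, for all $h_0\in H_0$, all inputs, all noise and all $t\le T$.

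We use the standard reduction to automata [2]: $D(\varepsilon,T)=\lceil\log n\rceil$, where $n$ is the least number of states of a deterministic automaton with the same accuracy. Its initial state may depend on $h_0$. Indeed, noise can force every $x_t$ into $\{\pm\frac12\}^D$. Conversely, states coded in $\{\pm1\}^D$ are recovered by taking signs. Any other noise radius in $(0,1)$ changes $D$ by at most a constant factor.

Let $\mathcal N(\varepsilon)$ be the number of $\varepsilon$-balls needed to cover the states reachable from $H_0$. In this setting the packing bound of [1] takes the form $D(\varepsilon,\infty)\ge\log\mathcal N(\varepsilon)$.

**Theorem 3 (Permanent-memory criterion).** Under Assumption 1 there is $\varepsilon_0>0$ such that the following are equivalent.

**(a)** *Coarse tracking.* $D(\varepsilon_0,\infty)<\infty$ for $H_0=H$.

**(b)** *Loops settle uniformly.* For some $N\ge1$, the sequence $F_w^{Nj}(h)$ converges as $j\to\infty$, uniformly in $w\in\Sigma^*$ and $h\in H$.

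**(c)** *Correction.* There are a constant $C$ and a finite automaton, with state $q_t$ after $t$ inputs, with the following property. For every $\nu\in(0,\frac12)$ there are maps $Q_q:\mathbb R^k\to H$ such that
$$z_0=Q_{q_0}(h_0+\xi_0),\qquad z_t=Q_{q_t}\big(F_{\sigma_t}(z_{t-1})+\xi_t\big)$$
satisfies
$$\sup_t|z_t-h_t|\le C\nu\log^C(1/\nu)$$
for all $h_0\in H$, all inputs and all noise $|\xi_t|\le\nu$.

**(d)** *The packing bound is attained.* For every $H_0$, as $\varepsilon\to0$,
$$D(\varepsilon,\infty)=\log\mathcal N(\varepsilon)+O(\log\log(1/\varepsilon)).$$

Condition (b) examines one repeated word at a time, whereas (c) and (d) cover arbitrary inputs. The automaton in (c) does not depend on the noise level.

Let $S$ be the closure of $\{F_w\}$. It is a compact monoid of $L$-Lipschitz maps, for some $L\ge1$. The metric $d(s,t)=\sup_{b\in S}\|sb-tb\|_\infty$ is within a factor $L$ of the uniform metric, and
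$$d(asb,atb)\le d(s,t).\tag{1}$$
By compactness, the uniform and Lipschitz topologies agree on $S$. Hence there is $\rho_0>0$ with
$$d(s,t)\le\rho_0\implies \mathrm{Lip}(s-t)\le\tfrac12.\tag{2}$$
Set $\varepsilon_0=\rho_0/(2L)$. As in every compact monoid, the powers of $s$ have a unique idempotent limit point $s^\omega$.

A *coarse model* is a morphism $\tau$ from $\Sigma^*$ to a finite monoid such that $\tau(u)=\tau(v)$ implies $d(F_u,F_v)\le\rho_0$. The proof has two parts. Appendix A.3 builds a coarse model from (b). The next subsection turns a coarse model into a corrector.

### 2.1 Anchored Fibers and the Corrector

The first lemma uses Bochner's averaging argument [8].

**Lemma 4 (No small motions).** Let $e\in S$ be idempotent and $s\in eSe$. If $d(s^n,e)\le\rho_0$ for all $n\ge1$, then $s=e$.

*Proof.* Let $M_n=\frac1n\sum_{j=1}^n s^j$. By (2), $\mathrm{Lip}(M_n-e)\le\frac12$. For $x\in e(H)$, the map $e$ fixes both $x$ and $s(x)$, so
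$$\tfrac12|s(x)-x|\le|M_n(s(x))-M_n(x)|\le \operatorname{diam}(H)/n.$$
Thus $s$ is the identity on $e(H)$, and $s=es=e$. ∎

Call a closed subsemigroup $U\subseteq S$ *flat* if $d(uv,u)\le\rho_0$ for all $u,v\in U$. Fix an idempotent $e\in U$. For an anchor $a\in e(H)$, define the compact $U$-invariant fiber
$$Y_a=\{u(a):u\in U\}.$$

**Lemma 5 (Anchored fibers).** Let $U$ be flat.

1. The fibers $Y_a$ and $Y_{a'}$ are at distance at least $|a-a'|/L$, and at Hausdorff distance at most $L|a-a'|$.
2. Every $u\in U$ is $\frac12$-Lipschitz on each fiber.
3. If $p=u_1\cdots u_n$ with $u_i\in U$, then $\|p-p^\omega\|_\infty\le2^{-n}\operatorname{diam}H$. Every value of $p^\omega$ lies in a fiber.

*Proof.* Let $f\in U$ be idempotent and $s\in fUf$. Flatness gives $d(s^n,f)=d(fs^n,f)\le\rho_0$, so Lemma 4 yields
$$fUf=\{f\}.\tag{3}$$
In particular $e(Y_a)=\{a\}$. Part 1 follows because all maps are $L$-Lipschitz. For part 2, the map $ue$ is constant on $Y_a$, and $\mathrm{Lip}(u-ue)\le\frac12$.

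For part 3, let $f=p^\omega$. It commutes with $p$, so (3) gives $pf=fp=f$. Let $x_i$ and $x_i'$ be the images of $x$ and $f(x)$ under $u_1\cdots u_i$. The map $v_i=u_{i+1}\cdots u_nf$ sends both points to $f(x)$. Flatness gives $\mathrm{Lip}(u_{i+1}-v_i)\le\frac12$, and hence
$$|x_{i+1}-x'_{i+1}|\le\tfrac12|x_i-x_i'|.$$
Since $x_n=p(x)$ and $x_n'=f(x)$, the bound follows. Finally, $f=fef$ shows that $f(x)\in Y_a$ for $a=e(f(x))$. ∎

During a long run of maps from $U$, the state therefore approaches a single fiber, on which the dynamics contract. To find such runs online, we use Colcombet's deterministic version of Simon's factorization theorem. A *cut* is a position before, between or after the letters of a word. Write $\tau(x,y)$ for the image of the factor between cuts $x<y$.

**Theorem 6 (Forward Ramsey splits, Colcombet [9]).** For every morphism $\tau$ to a finite monoid, there are an integer $\ell_*$ and a deterministic finite automaton that assigns each cut a level in $\{1,\dots,\ell_*\}$, from the preceding input, as follows. Put two cuts in the same class if they have equal levels and no cut of higher level lies between them. Whenever $x<y$ and $x'<y'$ all lie in one class,
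$$\tau(x,y)\,\tau(x',y')=\tau(x,y).$$

For infinite $\Sigma$, apply this theorem to the finite alphabet $\tau(\Sigma)$.

*Proof of Theorem 3.* Under (a), the transition monoid of a tracking automaton is a coarse model. Under (b), Appendix A.3 supplies one. We show that a coarse model implies (b) and (c), and that (c) implies (d). Clearly (d) implies (a).

*A coarse model implies (b).* Choose $N$ so that every $\tau(w)^N$ is idempotent. The closure of $\{F_w^{Nj}:j\ge1\}$ is flat. By Lemma 5, $\|F_w^{Nj}-F_w^\omega\|_\infty\le2^{-j}\operatorname{diam}H$.

*A coarse model implies (c).* Call idempotents $m,m'$ of the finite monoid equivalent if $mm'=m$ and $m'm=m'$. For each equivalence class $\mathcal E$, the closure $U_{\mathcal E}$ of $\{F_u:\tau(u)\in\mathcal E\}$ is flat. Fix an idempotent $e$ in it.

By Theorem 6, all factors between cuts of one class have images in the same $\mathcal E$. The controller runs the split automaton. For each level, it also stores the image of the factor read since the last cut of that level, and erases this record when a higher level occurs. It therefore knows the current level. It also knows $\mathcal E$, unless the current cut is the first of its class.

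Let $K=\max\{1,\lceil\log(\operatorname{diam}H/\nu)\rceil\}$ and $E_0=0$. For $\ell\ge1$ define
$$b_\ell=LE_{\ell-1}+2\nu,\qquad r_\ell=3Lb_\ell,\qquad R_\ell=KLb_\ell+\nu+Lr_\ell,$$
$$E_\ell=L\big((K+1)(b_\ell+R_\ell)+5b_\ell\big).$$
Let $Z_{\ell,\mathcal E}$ be the union of the fibers of $U_{\mathcal E}$ over a maximal $r_\ell$-separated set of anchors.

The corrector first moves its argument to a nearest point of $H$, so the effective noise is at most $2\nu$. Suppose the level is $\ell$, the class $\mathcal E$ is known, and the point is within $R_\ell$ of $Z_{\ell,\mathcal E}$. The corrector then *snaps* it to a nearest point of that set. Otherwise it does nothing further.

Write $F_{x,y}$ for the map between two cuts, and put $\Delta(x,y)=|z_y-F_{x,y}(z_x)|$. For any subdivision of $[x,y]$, the quantity $\Delta(x,y)$ is at most $L$ times the sum of $\Delta$ over the pieces. We claim that
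$$\Delta(x,y)\le E_\ell\quad\text{if every cut in }(x,y]\text{ has level at most }\ell.$$

For $\ell=0$ the interval is empty. For $\ell\ge1$, drop the subscripts of $b,r,R$, and let $x_1<\dots<x_n$ be the level-$\ell$ cuts in $(x,y]$. They lie in one class. By induction, each piece of the resulting subdivision contributes at most $b$ before any level-$\ell$ snap at its end, and at most $b+R$ after it. This proves the claim if $n\le K$.

If $n>K$, a snap occurs at one of $x_2,\dots,x_{K+1}$. To see this, suppose none occurs at $x_2,\dots,x_K$. The point tested at $x_{K+1}$ is then within $KLb$ of $p(z_{x_1})$, where $p$ is a product of $K$ elements of $U_{\mathcal E}$. By Lemma 5, $p(z_{x_1})$ is within $\nu+Lr$ of $Z_{\ell,\mathcal E}$, so the test succeeds.

Suppose the snap at $x_i$ lands in $Y_a$. The point tested at $x_{i+1}$ is within $b$ of $F_{x_i,x_{i+1}}(z_{x_i})\in Y_a$. Distinct selected fibers are at least $3b$ apart. The next snap therefore lands in $Y_a$ again, within $2b$ of that point, and the same holds at all later $x_j$. Contraction on $Y_a$ gives
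$$\Delta(x_i,x_n)\le2b\,(1+\tfrac12+\tfrac14+\cdots)=4b.$$
Adding the at most $K+1$ initial pieces and the final piece proves the claim. Since $E_\ell=O(K^2(E_{\ell-1}+\nu))$ and $|z_0-h_0|\le2\nu$, the total error is $O(\nu K^{2\ell_*})$.

*(c) implies (d).* Choose $\nu=\varepsilon/\mathrm{polylog}(1/\varepsilon)$ so that the error in (c) is at most $\varepsilon$. Let the noise be rounding to a grid of mesh $\nu/\sqrt k$. The controller state and the rounded argument of $Q$ then form a deterministic automaton. Every grid point used is within $O(\varepsilon)$ of a reachable state, so the automaton has $O(\mathcal N(\varepsilon)(\varepsilon/\nu)^k)$ states. The packing bound gives the reverse inequality. ∎

This corrector does not preserve predictions exactly. It moves the state onto a selected fiber once per run, and afterwards returns it to that same fiber.

### 2.2 The Spectral Boundary

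Now let $h_t=h_{t-1}A_{\sigma_t}$ be a linear recurrence on row vectors, with a fixed initial state and output $f(w)=h_0A_wO$. Affine updates are included by adding a constant coordinate. This class contains weighted automata and single selective state-space recurrences. Here $D(\varepsilon,T)$ refers to tracking the output.

Pass to the *minimal realization*, the linear form of the predictive quotient. In it, the vectors $h_0A_x$ span $\mathbb R^k$, as do the columns of the matrices $A_yO$, with $|x|,|y|<k$. Minimization can only remove eigenvalues. An unbounded output cannot be tracked forever, so assume that $f$ is bounded. The products $A_w$ are then bounded, and Assumption 1 holds on the unit ball of the norm $\sup_w|hA_w|$.

Define
$$g(T)=\inf\{|1-\lambda| : \lambda\ne1\text{ is an eigenvalue of some }A_w\text{ with }|w|\le T\},$$
with $\inf\emptyset=\infty$.

**Theorem 7 (Spectral criterion).** Consider a minimal linear recurrence with bounded output.

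1. If $g(\infty)>0$, the corrector of Theorem 3(c) exists, and $D(\varepsilon,\infty)=\log\mathcal N(\varepsilon)+O(\log\log(1/\varepsilon))$.
2. If $g(\infty)=0$, then $D(\varepsilon_1,\infty)=\infty$ for some $\varepsilon_1>0$.

*Proof.* If $g(\infty)>0$, Lemma 13 gives a finite automaton that outputs $A_w$ to any prescribed accuracy. Its transition monoid is a coarse model, so Theorem 3 gives the corrector and the upper bound. For the lower bound, two words leading to the same automaton state have outputs within $2\varepsilon$ after every continuation. By minimality, their true states are within $O(\varepsilon)$.

For part 2, we show that some $\varepsilon_1>0$ has the following property. If $A_w$ has an eigenvalue $\lambda$ with $\zeta=|1-\lambda|\in(0,\frac14)$, then
$$D\big(\varepsilon_1,\;2k+|w|/\zeta\big)>\log\frac1{4\zeta}.\tag{4}$$

Let $v$ be a complex unit column eigenvector. By minimality, $|h_0A_xv|\ge c_0$ for some $|x|<k$, where $c_0>0$ depends only on the system. An automaton with $n\le1/(4\zeta)$ states is in the same state after $xw^a$ and $xw^{a+b}$, for some $0\le a<a+b\le n$. It is again in that state after $xw^{a+j}$, where $j$ is a multiple of $b$ with $\frac14\le j\zeta\le\frac12$.

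Now $|\lambda^a|\ge\frac34$ and $|\lambda^j-1|\ge j\zeta-(j\zeta)^2\ge\frac18$. The true states after $xw^a$ and $xw^{a+j}$ therefore differ by at least $3c_0/32$. By minimality, a continuation of length less than $k$ separates their outputs by a constant $c_1>0$. Take $\varepsilon_1=c_1/3$. ∎

## 3 Finite Certification of an Infinite Horizon

The criterion $g(\infty)>0$ involves all input words. This section shows that short words control it.

Let $\Sigma$ be finite. The matrix entries generate a finitely generated field, whose algebraic elements form a number field. Only finitely many roots of unity have degree at most $k$ over it. Hence there is $N_0$ such that every root of unity occurring as an eigenvalue of a product has order dividing $N_0$. For rational matrices, $N_0=(2k^2)!$ works.

**Theorem 8 (Finite audit).** There is a constant $C$, computable from $k$ and $N_0$, such that every finite family of real $k\times k$ matrices with bounded products satisfies, for all $0<\eta\le\frac12$,
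$$g(\eta^{-C})\ge\eta\quad\Longrightarrow\quad g(\infty)\ge\eta^{C}.$$

The proof is in Appendix A.5. The constant depends neither on the number of matrices nor on the bound for their products.

**Corollary 9 (Memory dichotomy).** For a minimal linear recurrence with bounded output and finite $\Sigma$, exactly one of the following holds:

- $D(\varepsilon,\infty)<\infty$ for every $\varepsilon>0$;
- for every sufficiently small $\varepsilon>0$, $\displaystyle 0<\limsup_{T\to\infty}\frac{D(\varepsilon,T)}{\log T}\le k$.

*Proof.* Rounding at every step to a grid of mesh proportional to $\varepsilon/T$ gives $D(\varepsilon,T)\le k\log(T/\varepsilon)+O(1)$. If $g(\infty)>0$, Theorem 7 gives the first alternative. Otherwise, for every small $\eta$, Theorem 8 gives a word of length at most $\eta^{-C}$ with an eigenvalue at distance $\zeta\in(0,\eta)$ from $1$. By (4), horizon $2k+\zeta^{-C-1}$ requires dimension more than $\log(1/(4\zeta))$. ∎

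The limit superior cannot be replaced by a limit inferior. Rotation through a Liouville fraction of a turn is imitated by $q$-cycles for times superpolynomial in $q$.

For rational systems with bounded output, checking $g(\eta^{-C})\ge\eta$ is a finite computation. Trying $\eta=\frac12,\frac14,\dots$ succeeds exactly when permanent tracking at every accuracy is possible. The search cannot be given a computable stopping rule.

**Proposition 10 (No decision procedure).** It is undecidable whether a rational linear recurrence with bounded products has $D(\varepsilon,\infty)<\infty$ for all $\varepsilon>0$.

*Proof.* Given nonerasing morphisms $U,V:\Sigma^*\to\{1,2\}^*$, it is undecidable whether they agree on some infinite word [10, 11]. Write $[x]=\sum_ix_i4^{-i}$. The vector
$$y(w)=\big([U(w)]-[V(w)],\;4^{-|U(w)|},\;4^{-|V(w)|}\big)$$
is updated by triangular rational matrices. Put $\lambda(w)=1-|y(w)|^2/3\in(0,1)$.

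Use the state $\mu\,(1,y\otimes y)$, with output $\mu$ and initially $\mu=1$. Add a letter $\#$ that multiplies $\mu$ by $1-|y|^2/3$ and resets $y$ to $(0,1,1)$. This is a linear map of rank one, and all products are bounded.

Words without $\#$ have eigenvalues in $\{1\}\cup[0,\frac14]$. The nonzero eigenvalue of any other word is a product of numbers $\lambda(w)$. Each $\lambda(w)$ survives minimization, since $f((w\#)^j)=\lambda(w)^j$. Thus $g(\infty)=0$ exactly when $\inf_w|y(w)|=0$. This means that $U(w)$ and $V(w)$ can share arbitrarily long prefixes, which by König's lemma is equivalent to an infinite solution. ∎

## 4 Worked Examples

In each system below, the reachable states accumulate on a continuum and some direction is never contracted by the main inputs. The spectrum nevertheless separates them.

| System | Eigenvalues of products | Permanent tracking |
|---|---|---|
| Binary recorder $(x,y)\mapsto(x+\sigma y/2,\,y/2)$, $\sigma\in\{0,1\}$, from $(0,1)$ | $1$ and $2^{-n}$ | yes |
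| $a:(x,y)\mapsto(x,y/2)$ and $b:(x,y)\mapsto(x-y,\,x-y)$, from $(1,1)$ | $a^nb$ has $1-2^{-n}$ | no |
| Irrational rotation | dense in the unit circle | no |

In the second system every periodic input settles, but not uniformly. Uniformity in Theorem 3(b) is therefore essential.

A larger family comes from the gated delta rule [12]. Each row of its state evolves by
$$h\mapsto\alpha_\sigma h\,(I-\beta_\sigma\kappa_\sigma^{\top}\kappa_\sigma)+\beta_\sigma v_\sigma\kappa_\sigma,$$
with a unit key $\kappa_\sigma$ and a scalar value $v_\sigma$.

**Corollary 11 (Delta-rule layers).** If $\Sigma$ is finite, $\alpha_\sigma\in[0,1]$ and $\beta_\sigma\in[0,2)$, this recurrence has bounded products and $g(\infty)>0$. It therefore admits the corrector of Theorem 3(c).

*Proof.* First let all $\alpha_\sigma=1$, and discard letters with $\beta_\sigma=0$. Write $A_w$ for the linear part and $V_\Gamma$ for the span of the keys in $\Gamma\subseteq\Sigma$. We follow the usual induction for products of projections; compare [13].

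We claim that some $\theta<1$ bounds $\|A_w|_{V_\Gamma}\|$ for all words with letter set exactly $\Gamma$. Otherwise there are such words $w_n$, and unit vectors $x_n\to x$ in $V_\Gamma$, with $|x_nA_{w_n}|\to1$. Along a subsequence, $w_n=u_n\sigma u_n'$, where $u_n$ has letter set $\Gamma\setminus\{\sigma\}$. Induction on $|\Gamma|$ gives $x\perp V_{\Gamma\setminus\{\sigma\}}$, so $x_nA_{u_n}\to x$. Then $|xA_\sigma|=1$ forces $x\perp\kappa_\sigma$, a contradiction.

Since $A_w$ is the identity on $V_\Gamma^\perp$, every eigenvalue is $1$ or has modulus at most $\theta$.

To bound the affine offsets, cut a word into minimal segments containing all of $\Gamma$, followed by a remainder. By induction, each piece has a bounded offset in $V_\Gamma$. Each complete segment contracts $V_\Gamma$ by $\theta$, so a geometric series bounds the total offset.

Finally, letters with $\alpha_\sigma<1$ contract the whole space by a fixed factor. A second geometric series bounds the offsets, and the gap persists. ∎

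The restriction on $\beta$ is sharp. At $\beta=2$, two reflections can generate an irrational rotation.

## 5 Discussion and Related Work

Contraction is the usual route to horizon-independent approximation. It underlies fading-memory theory [4], finite abstractions of control systems [5], and the $O(\log(1/\varepsilon))$-bit filters of Feng and Meng for positive hidden Markov models [6]. Theorem 3 replaces this sufficient condition by an exact one and identifies the leading term of the memory. The fragility of continuous attractors is studied in [14]. Discretizing a neutral direction to stop drift is also an established idea [15], and Theorem 3 determines when it can succeed at every accuracy.

The closest automata-theoretic work is by Chadha, Sistla and Viswanathan [7]. They prove approximability by regular languages for hierarchical, polynomially ambiguous and eventually weakly ergodic probabilistic automata, and undecidability for a given pair of thresholds. Rabin [16] obtains a finite automaton when outputs avoid a neighborhood of a threshold. No such margin is assumed here. The second example in Section 4 is a leak in the sense of Fijalkow et al. [17]. Work on state tracking in linear networks [18] mainly asks the converse question of which automata a layer can represent.

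Theorem 7 is an approximate analogue of the theorem that finitely generated periodic matrix semigroups are finite [19]. The descent through ideals in Appendix A.2 follows that tradition. Theorem 8 is similar in spirit to Bochi's estimates of the joint spectral radius by short products [20]. Its additional difficulty is to distinguish eigenvalues near $1$ from eigenvalues equal to $1$.

The results concern bounded worst-case noise and trackers without a clock. Randomized trackers can do more: the second example in Section 4 is a killed Markov chain, which can be simulated by sampling. Gaussian noise rules out permanent memory in standard networks [21]. The constants here are not optimized and may be very large. The logarithmic rate in Corollary 9 is proved only for linear systems.

## 6 Conclusion

For systems with non-exploding derivatives, the response to repeated inputs decides whether memory can outlast noise. If it can, the cost of maintaining the state forever is, to leading order, the cost of writing it down once. *A noisy recurrent state can be kept forever exactly when its loops settle uniformly.*

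## Impact Statement

These results may inform the design of low-precision recurrent models for long streams. They are worst-case mathematical guarantees and have not been evaluated on trained models.

## References

1. L. Zhang and C. Xu. What can a recurrent state safely forget? arXiv:2609.23366, 2026.
2. M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 1996.
3. W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.
4. S. Boyd and L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits and Systems*, 1985.
5. G. Pola, A. Girard and P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica*, 2008.
6. P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
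7. R. Chadha, A. P. Sistla and M. Viswanathan. Approximating probabilistic automata by regular languages. *CSL*, 2018.
8. S. Bochner. Compact groups of differentiable transformations. *Annals of Mathematics*, 1945.
9. T. Colcombet. A combinatorial theorem for trees. *ICALP*, 2007. See also: The factorisation forest theorem, *Handbook of Automata Theory*, 2021.
10. K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektronische Informationsverarbeitung und Kybernetik*, 1985.
11. V. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 2003.
12. S. Yang, J. Kautz and A. Hatamizadeh. Gated delta networks: improving Mamba2 with delta rule. *ICLR*, 2025.
13. R. Meshulam. On products of contractions. *Discrete Mathematics*, 1996.
14. Á. Ságodi, G. Martín-Sánchez, P. Sokół and I. M. Park. Back to the continuous attractor. *NeurIPS*, 2024.
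15. A. Koulakov, S. Raghavachari, A. Kepecs and J. Lisman. Model for a robust neural integrator. *Nature Neuroscience*, 2002.
16. M. Rabin. Probabilistic automata. *Information and Control*, 1963.
17. N. Fijalkow, H. Gimbert, E. Kelmendi and Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *Logical Methods in Computer Science*, 2015.
18. R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.
19. R. McNaughton and Y. Zalcstein. The Burnside problem for semigroups. *Journal of Algebra*, 1975.
20. J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 2003.
21. W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 1999.

## A Proofs and Technical Details

### A.1 Two facts about compact monoids

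In A.1 and A.2, $S$ is any compact monoid with a metric satisfying (1), and $w\mapsto F_w$ is a morphism into $S$. Ideals are two-sided and may be empty. Let $\mathrm{Pack}(\beta)$ be the largest size of a set with pairwise distances at least $\beta$. We recall two classical facts.

**(F1)** If $x\in SxyS$, then $x\in xyS$. Symmetrically, $x\in SyxS$ implies $x\in Syx$.

Indeed, $x=axyb$ gives $x=a^nx(yb)^n$. A subsequential limit gives $x=a'x(yb)^\omega$, so $x=x(yb)^\omega\in xyS$.

**(F2)** If $SzS=SeS$ for an idempotent $e$, then $z\in zSz$.

Write $z=aeb$. By (F1), $e=ebb'=a'ae$ for some $a',b'$. Then $z(b'ea')z=z$.

### A.2 Constructing a finite automaton

For an ideal $I$, an *$(\varepsilon,I)$-reader* is a deterministic finite automaton whose states carry labels in $S$. Some states, other than the initial one, may be *halting*. These have labels in $I$ and no outgoing transitions. All other states have a transition for every letter. Whenever a word $w$ leads to a state, $F_w$ is within $\varepsilon$ of its label.

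Restarting a reader after each halt cuts any word into nonempty *complete blocks* and a final unfinished block.

**Proposition 12 (Readers).** Let $I_0$ be an ideal and $0<\rho\le1$. Assume the following.

- **(R)** Each idempotent $e\notin I_0$ is the only point of $eSe$ at distance less than $\rho$ from $e$.
- **(H)** The idempotents outside $I_0$ have heights in $\{1,\dots,h\}$. The inclusion $SfS\subseteq SeS$ implies $\mathrm{ht}(f)\le\mathrm{ht}(e)$, with equality only if the ideals are equal.
- **(P)** For each $\varepsilon>0$ there is $m=m(\varepsilon)$ such that every product $s_1\cdots s_m$ is within $\varepsilon$ of a point of $I_0\cup Su^\omega S$, for some nonempty consecutive subproduct $u$.

Then an $(\varepsilon,I_0)$-reader exists for every $\varepsilon\in(0,1]$.

Suppose also that $\mathrm{Pack}(\beta)$ and $m(\beta)$ are at most $(2/(\rho\beta))^C$ for all $\beta\le1$. Then $(2/(\rho\varepsilon))^{C'}$ states suffice, where $C'$ depends only on $C$ and $h$.

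*Proof.* For $1\le j\le h$ put
$$I_j=I_0\cup\bigcup_{\mathrm{ht}(e)\le j}SeS,\qquad J_j=\{z:SzS=SeS\text{ for some }e\text{ of height }j\},$$
and let $K_j=I_j\setminus J_j$. Note that $I_h=S$.

If $x\in I_j$ and $z\in SxS\cap J_j$, then (H) gives $SxS=SzS$, so $x\in J_j$. Hence $K_j$ is an ideal. Its idempotents lie in $I_{j-1}$.

*Step 1: products in $J_j$ are isolated.* Let $y_1,\dots,y_n\in I_j$ with $n\ge2$, and suppose $z=y_1\cdots y_n\in J_j$. We claim that $z$ is the only point of $y_1Sy_n$ at distance less than $\rho$ from $z$.

By the preceding paragraph and (F1), $y_1\in zS$ and $y_n\in Sz$. By (F2), $z=zz'z$ for some $z'$. Then $e=zz'$ is an idempotent outside $I_0$. Every $y\in y_1Sy_n$ satisfies $y=ey=yz'z$. If $d(y,z)<\rho$, then $yz'e\in eSe$ is at distance less than $\rho$ from $zz'e=e$. By (R), $yz'e=e$. Multiplying on the right by $z$ gives $y=z$.

*Step 2: errors in such products do not accumulate.* Suppose also that $t_i\in S$ and $d(t_i,y_i)\le\beta<\rho$. Then
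$$y_1t_2\cdots t_{n-1}y_n=y_1\cdots y_n.$$
This is trivial for $n=2$. For $n>2$, the product $y_2\cdots y_n$ lies in $J_j$. By induction, replacing $t_2$ by $y_2$ turns the left side into $z$. The left side is thus within $\beta$ of $z$, and Step 1 gives equality. Consequently
$$d(t_1\cdots t_n,\;y_1\cdots y_n)\le2\beta,\tag{5}$$
which also holds for $n=1$.

*Step 3: descent from $I_j$ to $I_{j-1}$.* Let $m=m(\varepsilon/2)$ and $\beta=\min\{\rho/2,\varepsilon/(10m)\}$. Take a $(\beta,I_j)$-reader with $n_0$ states, and restart it after every halt. Each complete block supplies a label in $I_j$.

Group successive labels into runs. A run stays open while its product $z$ lies in $J_j$, and closes when that product enters $K_j$. Store $z$ exactly. By Step 1, the possible products with given first and last labels are $\rho$-separated. An open run therefore has at most $1+n_0+n_0^2\mathrm{Pack}(\rho)$ possible values, counting the empty run and runs of length one.

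By (5), the stored product is within $2\beta$ of the true value of an open run. It is within $3\beta$ of the true value of a closed run.

When a run closes, multiply its product into an accumulator $a$, initially the identity. Round $a$ to a $\beta$-net and increment a counter. Label the combined state by $a\,z\,y$, where $y$ is the current label of the inner reader. While at most $m$ runs have closed, the error is at most $4m\beta$.

Halt when the $m$th run closes. At that moment, $a$ is within $m\beta$ of a product of $m$ elements of $K_j$. For any nonempty consecutive subproduct $u$, the idempotent $u^\omega$ lies in $K_j$ and hence in $I_{j-1}$. By (P), some point of $I_{j-1}$ is within $m\beta+\varepsilon/2$ of $a$. Use it as the halting label. The error is at most $5m\beta+\varepsilon/2\le\varepsilon$.

This gives an $(\varepsilon,I_{j-1})$-reader with $O(mn_0^3\,\mathrm{Pack}(\beta)\,\mathrm{Pack}(\rho))$ states. To start the descent, a $(\beta,S)$-reader reads one letter and halts at a nearest point of a $\beta$-net. Applying Step 3 a total of $h$ times proves both assertions. ∎

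### A.3 Uniform settling gives a coarse model

Assume Theorem 3(b). We verify the hypotheses of Proposition 12 with $I_0=\emptyset$. The uniform Cauchy property passes to the closure, so $s^{Nj}\to s^\omega$ uniformly over $s\in S$.

**(R).** Replace $N$ by a multiple so that $d(s^{Nj},s^N)\le\rho_0/2$ for all $s$ and all $j\ge1$. Put $\rho=\min\{1,\rho_0/(4N)\}$. If $s\in eSe$ and $d(s,e)<\rho$, then $d(s^n,e)\le\rho_0/2$ for $1\le n\le2N$. Every higher power $s^{Nj+a}$, with $0\le a<N$, is within $\rho_0/2$ of $s^{N+a}$. Lemma 4 gives $s=e$.

**(H).** If idempotents $e,f$ satisfy $d(e,f)<\rho$, then (R) gives $efe=e$ and $fef=f$. They generate the same ideal. By compactness, only finitely many ideals are generated by an idempotent. Let $\mathrm{ht}(e)$ be the number of these contained in $SeS$.

**(P).** Choose $n$ with $d(u^n,u^\omega)\le\varepsilon/2$ for all $u$. Among $\mathrm{Pack}(\varepsilon/(2n))+1$ prefix products, two have the form $p$ and $pu$ with $d(p,pu)\le\varepsilon/(2n)$. Then $d(p,pu^\omega)\le\varepsilon$. By (1), the whole product is within $\varepsilon$ of a point of $Su^\omega S$.

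A reader for the empty ideal never halts. At accuracy $\rho_0/2$ or better, its transition monoid is a coarse model. This completes the proof of Theorem 3. ∎

### A.4 Readers for linear systems

Let the products $A_w$ be bounded. In the norm $\sup_w|hA_w|$, all of them are nonexpansive. By John's theorem, we may choose coordinates in which this norm is within a factor $\sqrt k$ of the Euclidean norm. We use the associated operator norm as the metric.

For $0\le r\le k$ and $0<g\le\frac12$, let $\mathrm{Gap}(r,g)$ denote the following property:

> If a product has more than $r$ eigenvalues in the open disc $|z-1|<g$, counted with multiplicity, then all its eigenvalues in that disc equal $1$.

The property persists when $g$ is decreased. It is vacuous for $r=k$, and for $r=0$ it says that $g(\infty)\ge g$.

**Lemma 13.** Assume $\mathrm{Gap}(r,g)$. Let $I_0$ be the set of all nonexpansive matrices of rank at most $r$. For every $\varepsilon\in(0,1]$ there is an $(\varepsilon,I_0)$-reader with at most $(2/(g\varepsilon))^{C(k)}$ states. If $r=0$, an automaton of this size outputs $A_w$ within $\varepsilon$ for every word $w$.

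*Proof.* Apply Proposition 12 to $S=\overline{\{A_w\}}\cup I_0$ with $\rho=g$. By continuity of eigenvalues, $\mathrm{Gap}(r,g)$ holds throughout $S$. Also $\mathrm{Pack}(\beta)\le(3/\beta)^{k^2}$.

**(R).** An idempotent $e\notin I_0$ has rank greater than $r$. If $s\in eSe$ and $\|s-e\|<g$, all eigenvalues of $s$ on the image of $e$ lie in the disc, and so equal $1$. Bounded powers exclude Jordan blocks. Hence $s=e$.

**(H).** Use rank as height. Suppose that $f=aeb$ and $e$ are idempotents of equal rank. Then $e'=ebfae$ is an idempotent in $eSe$, and $ae'b=f$. It has the same rank as $e$, so $e=e'\in SfS$.

**(P).** Among $\mathrm{Pack}(\gamma)+1$ prefix products, find $p$ and $pu$ with $\|p-pu\|\le\gamma$. Define the real polynomial
$$\chi(z)=\prod_{|1-\lambda|\ge g}\frac{z-\lambda}{1-\lambda},$$
where $\lambda$ runs over the eigenvalues of $u$ with multiplicity. Then $1-\chi(z)=(1-z)\psi(z)$, where $\psi$ has coefficients $O_k(g^{-k})$. Thus
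$$\|p-p\chi(u)\|\le\delta=O_k(\gamma g^{-k}).$$

If $u$ has at most $r$ eigenvalues in the disc, then $p\chi(u)$ has rank at most $r$. Rescaling it shows that $p$ is within $2\delta$ of $I_0$. Otherwise all those eigenvalues equal $1$, so $\chi(u)u=\chi(u)$ and $\|p-pu^\omega\|\le2\delta$. Taking $\gamma$ to be a small multiple of $\varepsilon g^k$ proves (P) with the required bound.

If $r=0$, every halting label is the zero matrix. Since all letters are nonexpansive, the halting states can be made absorbing. ∎

### A.5 Proof of Theorem 8

Implicit constants in this subsection depend only on $k$ and $N_0$, and are effective.

**Lemma 14 (Shortening).** Assume $\mathrm{Gap}(r,g)$ with $r\ge1$. Let $\eta\le g/N_0$ be sufficiently small in terms of $k$ and $N_0$. If $\mathrm{Gap}(r-1,\eta)$ fails, some word of length $\eta^{-O(1)}$ has an eigenvalue $\lambda$ with
$$0<|1-\lambda|=O(\eta^{c}),\qquad c=\frac1{2\binom kr}.$$

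The lemma implies the theorem. Taking $\eta$ to be a sufficiently high power of $g$, we obtain a constant $C_1$ such that
$$\mathrm{Gap}(r,g)\ \text{ and }\ g(g^{-C_1})\ge g\quad\Longrightarrow\quad\mathrm{Gap}(r-1,g^{C_1}).$$
With $\eta$ as in Theorem 8, start from the vacuous property $\mathrm{Gap}(k,\eta)$ and apply this implication $k$ times. The theorem follows with $C=C_1^k$.

*Proof of Lemma 14.* It suffices to find a word of length $\eta^{-O(1)}$ with an eigenvalue $\lambda$ that is not a root of unity and satisfies
$$|\lambda|\ge1-O(\eta^{2c}).\tag{6}$$
Dirichlet's theorem then gives $1\le j\le\lceil\eta^{-c}\rceil$ with $0<|1-\lambda^j|=O(\eta^c)$.

*Step 1: a polynomial witness.* Let $w$ violate $\mathrm{Gap}(r-1,\eta)$. By $\mathrm{Gap}(r,g)$, the matrix $A_w$ has exactly $r$ eigenvalues within $\eta$ of $1$, and they are not all equal to $1$. Their $N_0$th powers lie within $g$ of $1$. For small $\eta$, these powers are also not all equal to $1$.

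Applying $\mathrm{Gap}(r,g)$ again, $A_w^{N_0}$ has no further eigenvalue in that disc. So $1$ is an eigenvalue of $A_w^{N_0}$ with multiplicity less than $r$. Hence, for some $i<r$, the polynomial
$$\Phi(X)=\partial_z^i\det(zI-X^{N_0})\big|_{z=1}$$
is nonzero at $A_w$. Any product at which $\Phi\ne0$ has fewer than $r$ eigenvalues that are roots of unity.

Let $D_0$ be the dimension of the space of polynomials of degree at most $kN_0$ in $k^2$ variables. We use the following deletion rule:

> Among any $D_0+1$ cuts of a word with $\Phi\ne0$, there are two such that deleting the factor between them preserves $\Phi\ne0$.

To prove it, let $p_0,\dots,p_{D_0}$ be the prefix products at these cuts. The polynomials $X\mapsto\Phi(p_jX)$ are nonzero and linearly dependent. One is therefore a combination of earlier ones. Evaluating at its suffix shows that an earlier one is nonzero there.

*Step 2: blocks.* Let $V=\bigwedge^r\mathbb R^k$ and $B_u=\bigwedge^rA_u$. Give $V$ the norm $\sup_s|x\bigwedge^rs|$, where $s$ ranges over all nonexpansive matrices. Every $B_u$ is nonexpansive. Its spectral radius is the product of the $r$ largest eigenvalue moduli of $A_u$.

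The product $\mu$ of the $r$ eigenvalues in Step 1 is real and lies in $[1-O(\eta),1]$. Choose a real unit vector $v$ with $vB_w=\mu v$.

Partition the unit sphere of $V$ into $M=\eta^{-O(1)}$ cells of diameter at most $\eta$. Put $\gamma=(\eta/M)^2$. Choose $m=\eta^{-O(1)}$ so that any $m$ points in the unit ball include two within distance $\gamma$. Cut $w$ into blocks using the reader of Lemma 13 with accuracy $\varepsilon=\gamma/(mM)$. This reader has $\eta^{-O(1)}$ states.

Any block can be shortened to length $\eta^{-O(1)}$ by deleting factors between repeated reader states. Its final state is unchanged, so its matrix changes by at most $2\varepsilon$ in total. By the deletion rule, this can be done while preserving $\Phi\ne0$ for any surrounding word that has this property. It remains to reduce the number of blocks.

*Step 3: short return loops.* Divide the block boundaries into consecutive groups of $m$, ignoring the last incomplete group. In each group, choose two boundaries at which the images of $v$ are within $\gamma$. Cut $w$ at the earlier one.

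This gives $w=c_0c_1\cdots c_n$, where each piece has $O(m)$ blocks. For $j\ge1$, the piece $c_j$ begins with the factor $u_j$ between the two chosen boundaries.

Let $v_j$ be the normalized image of $v$ just before $c_j$, and let $v_{n+1}=v$. All unnormalized images have norm in $[\mu,1]$. Therefore
$$v_jB_{c_j}=\kappa_jv_{j+1},\qquad 0<\kappa_j\le1,\qquad\prod_j\kappa_j=\mu,$$
and $v_jB_{u_j}=v_j+O(\gamma)$ for $1\le j\le n$.

The word $u_j$ contains a complete block, so $B_{u_j}$ is within $O(\varepsilon)$ of an operator of rank at most one. Since it nearly fixes $v_j$, there is a linear functional $\varphi_j$ with
$$xB_{u_j}=\varphi_j(x)v_j+O(\gamma\|x\|),\qquad\varphi_j(v_j)=1,\qquad\|\varphi_j\|\le1+O(\gamma).\tag{7}$$
If $1\le i,j\le n$ and $v_i,v_j$ lie in the same cell, it follows that
$$1-2\eta\le\varphi_j(v_i)\le1+O(\gamma).$$

*Step 4: some such pair has $\varphi_j(v_i)<1-\sqrt\gamma$.* Shorten the $O(m)$ blocks of $u_ju_i$. By (7), the resulting operator is within $O(\gamma)$ of a bounded rank-one operator with nonzero eigenvalue
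$$\varphi_j(v_i)\varphi_i(v_j)\in[\,1-4\eta,\;1-\sqrt\gamma/2\,].$$
That rank-one operator is diagonalizable with bounded condition number, so the perturbation changes its spectral radius by $O(\gamma)$. The shortened word thus has spectral radius in $[1-5\eta,1)$ on $V$. One of its eigenvalues on $\mathbb R^k$ has modulus in the same interval. This eigenvalue is not a root of unity and satisfies (6).

*Step 5: every such pair has $\varphi_j(v_i)\ge1-\sqrt\gamma$.* Then (7) gives $v_iB_{u_j}=v_jB_{u_j}+O(\sqrt\gamma)$. Hence, whenever $v_i$ and $v_j$ share a cell,
$$v_iB_{c_j}=\kappa_jv_{j+1}+O(\sqrt\gamma).\tag{8}$$

Label the cut before $c_j$ by the cell of $v_j$, for $1\le j\le n$. While some label occurs more than $D_0$ times, apply the deletion rule to cuts with that label. The two cuts merged by a deletion keep their common label.

The resulting word $w'$ has $\Phi\ne0$ and $O(M)$ pieces. It begins with $c_0$ and ends with $c_n$. Equation (8) applies at every junction, and the product of the surviving $\kappa_j$ lies in $[\mu,1]$. Thus
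$$vB_{w'}=v+O(\eta)+O(M\sqrt\gamma)=v+O(\eta).$$

Shorten the $O(mM)$ blocks of $w'$, preserving $\Phi\ne0$. The new word $w''$ has length $\eta^{-O(1)}$. Its matrix differs from that of $w'$ by $O(mM\varepsilon)=O(\gamma)$, so $vB_{w''}=v+O(\eta)$.

It follows that $|\det(I-B_{w''})|=O(\eta)$. Since $\dim V=1/(2c)$, the operator $B_{w''}$ has an eigenvalue within $O(\eta^{2c})$ of $1$. All $r$ largest eigenvalues of $A_{w''}$ therefore satisfy (6). Because $\Phi(A_{w''})\ne0$, one of them is not a root of unity. ∎
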